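# Clamping Reduces TRW Error at a Universal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clamping a variable is known never to worsen the tree-reweighted (TRW) or naive mean field bound on the log-partition function. We show how much it must help. In every binary pairwise model on $n$ variables with TRW error $\epsilon n$, some single clamp lowers the bound by $\Omega(\epsilon)$ if $\epsilon\ge1$, and by $\Omega(\epsilon^2/\log^2(e/\epsilon))$ otherwise. The constants do not depend on the graph, the potentials or the tree weights, and the first rate is optimal. No such guarantee holds with three labels, or for mean field. For both methods and any number of labels, we show that an inexact bound can always be strictly improved by one clamp, with rates that depend on local parameters.

## 1 INTRODUCTION

Computing the partition function of an undirected graphical model is intractable in general, so it is often replaced by a variational bound. Two standard choices are the *tree-reweighted* upper bound (TRW, Wainwright et al., 2005) and the *naive mean field* lower bound (MF). Either can be refined by *clamping*: fix a variable to each of its labels, bound each sub-model, and add the results.

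Weller and Domke (2016) proved that clamping never worsens TRW or MF. Their experiments showed large improvements, but their guarantee leaves open that every available clamp gains nothing while the error is large. Since each clamp multiplies the number of sub-problems, it matters whether this can happen.

Our contributions are as follows. For all binary pairwise models, attractive or not, we bound the gain of the best TRW clamp from below in terms of the error per variable alone (Theorem 1). Whenever that error exceeds a fixed constant, one clamp removes an $\Omega(1/n)$ fraction of the total error, which is the best possible order. For any number of labels we prove strict improvement for both TRW and MF, with rates that depend on local parameters (Theorems 2 and 8). We deduce a guarantee for greedy sequences of clamps. Examples show that Theorem 1 extends neither to three labels nor to MF.

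### 1.1 Related Work

Monotonicity under clamping was proved by Weller and Jebara (2014) for the Bethe approximation of attractive binary models. Zhao et al. (2017) proved it for perturb-and-MAP and the infinite Rényi divergence bound, and Balog et al. (2017) for relatives of the Gumbel bound. These results give the sign of the change. We know of no earlier lower bound on the TRW gain in terms of the error.

Correlation rounding also controls error through conditioning (Risteski, 2016; Jain et al., 2019), with additive bounds that depend on the size of the interactions. Cosson and Shah (2021) bound the approximation ratio of TRW without clamping.

The closest precedent for Theorem 1 is in MAP inference. There, persistency of the binary LP relaxation (Hammer et al., 1984; Kolmogorov, 2010) forces progress under branching (Iwata et al., 2016). Those arguments have no entropy term to contend with. Our rounding borrows first-come assignment with random thresholds (Kleinberg and Tardos, 2002), random shifts (Miller et al., 2013) and the isolation argument of Mulmuley et al. (1987).

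## 2 PRELIMINARIES AND NOTATION

A pairwise model has discrete variables $X_1,\dots,X_n$, a simple graph, and finite potentials $\theta$, with $p(x)=\exp(\theta\cdot\phi(x)-A)$ in the overcomplete representation. The *strength* of an edge $e$ is
$$J_e=\max_{a,a',b,b'}|\theta_e(a,b)+\theta_e(a',b')-\theta_e(a,b')-\theta_e(a',b)|.$$
The letters $c,C$ denote positive universal constants that may change from line to line.

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and three other standard bounds. For distributions $Q,P$, a function $f$ and an event $E$, the divergence $\mathrm{KL}(Q\|P)$ is at least each of
$$\mathbb E_Qf-\log\mathbb E_Pe^f,\qquad Q(E)\log\frac1{P(E)}-\log2,\qquad \big(\sqrt{Q(E)}-\sqrt{P(E)}\big)^2.\tag{1}$$

**Tree-reweighted approximation.** Let $\mathbb L$ be the local polytope. Let $T$ be a random spanning forest with $\rho_e=\Pr(e\in T)>0$ for every edge. Spanning trees are a special case. For $\nu\in\mathbb L$, let $\nu_T$ be the Markov distribution on $T$ with marginals $\nu$. Then
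$$\tilde A=\max_{\nu\in\mathbb L}\ \theta\cdot\nu+\tilde H(\nu)\ \ge A,\qquad \tilde H(\nu)=\mathbb E_TH(\nu_T).$$
Write $\Delta=\tilde A-A$ for the error, and $\epsilon=\Delta/n$.

Let $\mu$ be the maximizer, $p_T=\mu_T$ and $\bar p=\mathbb E_Tp_T$. All entries of $\mu$ are positive, since the entropy has infinite inward slope at the boundary. Stationarity therefore says that $\theta\cdot\nu-\mathbb E_T\mathbb E_{\nu_T}\log p_T$ is constant on $\mathbb L$ (cf. Wainwright et al., 2005). Taking $\nu=\mu$ shows that the constant is $\tilde A$. Hence
$$D(\nu):=\tilde A-\theta\cdot\nu-\tilde H(\nu)=\mathbb E_T\mathrm{KL}(\nu_T\|p_T).\tag{2}$$
For a configuration $x$ this reads $D(x)=\tilde A-\theta\cdot\phi(x)=-\mathbb E_T\log p_T(x)$. By the variational principle, every random configuration $Y$ satisfies
$$\Delta\le\mathbb E D(Y)-H(Y).\tag{3}$$

**Rooting.** Add a dummy vertex $0$ with $X_0\equiv1$, and make it the parent of the smallest vertex in each component of $T$. Each $v\ne0$ now has a parent $\pi(v)$, and $p_T(x)=\prod_v\mu(x_v\mid x_{\pi(v)})$. Put $\rho_{u\to v}=\Pr(\pi(v)=u)$, so that $\sum_u\rho_{u\to v}=1$.

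### 2.1 The Gain from Clamping a Variable

A *literal* $\ell=(i,a)$ is the event $X_i=a$, and $\nu(\ell)=\nu_i(a)$. Let $\tilde A(\ell)$ be the TRW optimum subject to $\nu(\ell)=1$, attained at $\nu^\ell$. Define the clamped bound and its *gain* by
$$\tilde A^{(i)}=\log\sum_{\ell=(i,a)}e^{\tilde A(\ell)},\qquad g_i=\tilde A-\tilde A^{(i)},\qquad g=\max_ig_i.$$
We keep the tree weights fixed. Reoptimizing them in each branch can only increase the gain.

Put $\gamma_\ell=\mathbb E_T\mathrm{KL}(\nu^\ell_T\|p_T(\cdot\mid\ell))$. By (2), $D(\nu^\ell)=\gamma_\ell-\log\mu(\ell)$, so
$$e^{-g_i}=\sum_{\ell=(i,a)}e^{-D(\nu^\ell)}=\sum_{\ell=(i,a)}\mu(\ell)e^{-\gamma_\ell}.\tag{4}$$
Since also $\tilde A^{(i)}\ge A$, we have $0\le g_i\le\Delta$. This is the guarantee of Weller and Domke (2016).

## 3 RATES FOR THE TREE-REWEIGHTED APPROXIMATION TRW

Let $\eta(\epsilon)=1$ for $\epsilon\ge1$, let $\eta(\epsilon)=\epsilon/\log^2(e/\epsilon)$ for $0<\epsilon<1$, and let $\eta(0)=0$.

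**Theorem 1.** *There is a universal $c\in(0,1]$ such that, for every binary pairwise model and all tree weights, some variable $X_i$ satisfies*
$$0\ \le\ \tilde A^{(i)}-A\ \le\ \Big(1-\frac{c\,\eta(\epsilon)}n\Big)(\tilde A-A).$$

**Theorem 2.** *Allow any number of labels. Let $\sigma_e=J_e/\rho_e$ and $\sigma=\max_e\sigma_e$.*

*(a) $\Delta\le2\sigma\sum_i\sqrt{2g_i}$. In particular, TRW is exact if and only if no single clamp improves it.*

*(b) If all degrees are at most $d$ and all entries of every $\mu_e$ are at least $\delta$, then $\sum_ig_i\ge c(d,\delta)\Delta$, where $c(d,\delta)>0$.*

*Remark.* Theorem 1 of Weller and Domke (2016) equates $\tilde A^{(i)}$ with the TRW optimum over the convex hull of the clamped polytopes. Only "$\le$" holds in general, because a mixture of distributions that are Markov on a tree need not be Markov on it. For example, on a triangle with weak nonzero interactions and no singleton potentials, $\mu$ lies in the marginal polytope. Equality would then give $g=0$ although $\Delta>0$. Their monotonicity result is unaffected.

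We prove Theorem 2 first, by taking $Y\sim\bar p$ in (3). For Theorem 1 this choice fails, since a sample from one tree may be arbitrarily improbable under another. We will use the clamped solutions to repair such samples.

### 3.1 Any Number of Labels

**Lemma 3.** *For every $v\neq0$ and every edge $e$ at $v$,*
$$\sum_u\rho_{u\to v}\mathrm{TV}(\bar p_{uv},\mu_{uv})\le\sqrt{2g_v},\qquad \mathrm{TV}(\bar p_e,\mu_e)\le\sqrt{2g_v(1-\rho_e)/\rho_e}.$$

*Proof.* Let $Q_T=\sum_{\ell=(v,a)}\mu(\ell)e^{g_v-\gamma_\ell}\nu^\ell_T$, which is a distribution by (4). The chain rule gives $\mathbb E_T\mathrm{KL}(Q_T\|p_T)=g_v$. Thus $s_T=\mathrm{TV}(Q_T,p_T)$ satisfies $\mathbb Es_T^2\le g_v/2$.

The law $q_{uv}$ of $(X_u,X_v)$ under $Q_T$ does not depend on $T$. Hence $\mathrm{TV}(q_{uv},\bar p_{uv})\le\mathbb Es_T$. Also $\mathrm{TV}(q_{uv},\mu_{uv})\le s_T$ whenever $u$ and $v$ are adjacent in the rooted forest. The first bound follows by the triangle inequality.

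The same observation gives $\mathrm{TV}(q_e,\mu_e)\le\sqrt{g_v/(2\rho_e)}$. Forests containing $e$ have marginal $\mu_e$, so
$$\mathrm{TV}(\bar p_e,\mu_e)\le\mathbb E\big[\mathbb 1[e\notin T]\,(s_T+\mathrm{TV}(q_e,\mu_e))\big].$$
Cauchy–Schwarz gives the second bound. ∎

*Proof of Theorem 2.* Put $r_{uv}=\log(\mu_{uv}/\mu_u\mu_v)$. By (2), $\theta\cdot\phi(x)=\tilde A+\sum_v\log\mu_v(x_v)+\sum_e\rho_er_e(x_e)$. So the largest log odds ratio of $\mu_e$ is $\sigma_e$. Expanding $\mu_u(a)\mu_v(b)=\sum_{a',b'}\mu_e(a,b')\mu_e(a',b)$ then gives $|r_e|\le\sigma_e$.

Let $S=\mathbb E\,\mathrm{KL}(p_T\|p_{T'})$ for independent $T,T'$. Since $H(\bar p)\ge\tilde H(\mu)$, (3) gives
$$\Delta\le S=\sum_e\rho_e\,r_e\cdot(\mu_e-\bar p_e)\le2\sum_e\rho_e\sigma_e\mathrm{TV}(\bar p_e,\mu_e).$$
The first bound of Lemma 3 proves (a). The second, with Cauchy–Schwarz, gives
$$S^2\le8dV\sum_ig_i,\qquad V=\sum_e\rho_e(1-\rho_e)\sigma_e^2.$$
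For (b), it therefore suffices to show $S\ge c(d,\delta)V$.

Under any $p_T$, the law of $X_e$ given all other variables has entries at least $\delta^{2d+3}$. Its largest log odds ratio is $\sigma_e$ if $e\in T$, and zero otherwise. By Pinsker, for $e\in T\setminus T'$ the two conditional laws have divergence at least $c(d,\delta)\sigma_e^2$.

Let $M$ be an induced matching. Given all variables outside $M$, the pairs in $M$ are independent under both $p_T$ and $p_{T'}$. So $\mathrm{KL}(p_T\|p_{T'})\ge c(d,\delta)\sum_{e\in M\cap(T\setminus T')}\sigma_e^2$. Greedy coloring partitions the edges into at most $2d^2$ induced matchings. Averaging over these and over $T,T'$ finishes the proof. ∎

### 3.2 Heavy Transitions

For the rest of §3, variables are binary and $\bar\ell$ is the negation of $\ell$. We identify a configuration with its set of literals, including $\top=(0,1)$. Every $\nu\in\mathbb L$ has $\nu(\top)=1$.

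A *transition* $h$ is an ordered pair of literals $(u,a),(v,b)$ with $\rho_h:=\rho_{u\to v}>0$, where $a=1$ if $u=0$. Put $\nu(h)=\nu_{uv}(a,b)$ and $w_h=-\log\mu(X_v=b\mid X_u=a)$. Then
$$D(x)=\sum_h\rho_hw_h\mathbb 1[h\subset x],\qquad \tilde H(\mu)=\sum_h\rho_hw_h\mu(h).$$

Fix parameters $\Lambda\ge2$ and $\tau\in(0,1]$. Call $h$ *heavy* if $w_h>\Lambda$, and split $D(x)=D_{\rm light}(x)+D_{\rm heavy}(x)$ accordingly. Note that $D_{\rm light}\le n\Lambda$.

Set $\beta_h=4e^{-w_h/2}/\tau$. Each arc $u\to v$ has at most two heavy transitions, and $we^{-w/2}$ decreases for $w\ge2$. Hence
$$\sum_{h\text{ heavy}}\rho_hw_h\beta_h\le8n\Lambda e^{-\Lambda/2}/\tau.\tag{5}$$

**Lemma 4.** *Suppose $\mu(\ell)\ge\tau$ and $\nu(\ell)=1$, where $\ell=\top$ is allowed. Then*
$$\sum_{h\text{ heavy}}\rho_hw_h(\nu(h)-\beta_h)^+\le4\,\mathbb E_T\mathrm{KL}(\nu_T\|p_T(\cdot\mid\ell)).$$

*Proof.* Fix $T$. Let $\mathcal H$ be the set of heavy transitions on its arcs with $\nu(h)>\beta_h$. Put $f(x)=\frac12\sum_{\mathcal H}w_h\mathbb 1[h\subset x]$ and $s=\sum_{\mathcal H}e^{-w_h/2}$.

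Summing out variables from the leaves gives $\mathbb E_{p_T}e^f\le e^s$. Since $f\ge0$,
$$\mathbb E_{p_T}[e^f\mid\ell]\le1+(e^s-1)/\tau\le e^{s/\tau}.$$
By (1), the divergence is at least $\sum_{\mathcal H}(w_h\nu(h)/2-\beta_h/4)\ge\frac14\sum_{\mathcal H}w_h\nu(h)$. Now average over $T$. ∎

A *partial assignment* $P$ is a set of literals containing no complementary pair and not containing $\bar\top$. It *touches* a variable if it contains one of its literals. To *merge* a sequence of partial assignments, give each variable its value in the first one that touches it.

Say that $P$ *exposes* $h=(k,k')$ if $k\in P$ and $\bar k'\notin P$, or if $k'\in P$ and $\bar k\notin P$. If the merged configuration contains $h$, then the first partial assignment to touch either variable of $h$ exposes it. We will bound the probability of exposure using the following consequence of local consistency:
$$\nu(k)-\nu(\bar k')\le\nu(h),\qquad\nu(k')-\nu(\bar k)\le\nu(h).\tag{6}$$

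### 3.3 Merging Clamped Solutions

We want to combine $n$ clamped solutions while paying the allowance $\beta_h$ a number of times that does not grow with $n$. The next lemma makes this possible. It describes any distribution close to $p_T$ by a few tokens, of which only a short list is relevant to each vertex.

**Lemma 5.** *Fix $T$ and $K\ge2$. There are sets $L_v$ of at most $e^{CK}$ tokens, and for each $\nu$ with $\mathrm{KL}(\nu_T\|p_T)\le K$ a set $S(\nu)$ of at most $200K$ tokens, such that*
$$S(\nu)\cap L_v=S(\nu')\cap L_v\quad\Longrightarrow\quad|\nu_v(1)-\nu'_v(1)|\le1/2.$$

*Proof.* Put $\kappa_v=\mu(X_v=1\mid X_{\pi(v)}=1)-\mu(X_v=1\mid X_{\pi(v)}=0)$, with $\kappa_v=0$ for children of $0$. Under $p_T$, with probability $|\kappa_v|$ the variable $X_v$ copies or negates its parent, according to the sign of $\kappa_v$. Otherwise it is drawn independently of its parent.

Define $t(0)=0$ and $t(v)=t(\pi(v))+1-|\kappa_v|$. For an ancestor $a$ of $v$, let $M_{av}$ be the transition matrix of $p_T$ from $a$ to $v$. It has two properties:

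- It contracts total variation by a factor of at most $e^{-(t(v)-t(a))}$.
- From either input, it agrees with a fixed bijection except with probability at most $t(v)-t(a)$.

*The lists.* Let $r=e^{-50K}$. The *checkpoints* are $0$ and all $a$ with $\lfloor t(a)/r\rfloor\ne\lfloor t(\pi(a))/r\rfloor$. The nearest checkpoint $\hat w$ at or above a vertex $w$ satisfies $t(w)-t(\hat w)<r$. A token is a pair $(a,j)$, with $a$ a checkpoint and $j\in\{0,\dots,4\}$.

Let $a_v$ be the lowest checkpoint above $v$ with $t(v)-t(a_v)\ge2$, or $0$ if there is none. Let $L_v$ consist of all tokens at checkpoints on the path from $a_v$ to $v$. Then $|L_v|\le5(2/r+3)$.

*The sets $S(\nu)$.* The chain rule writes $\mathrm{KL}(\nu_T\|p_T)$ as a sum of nonnegative masses, one for each $v\ne0$. Start with $B=\emptyset$. While some downward path avoiding $B\cup\{0\}$ has mass at least $1/200$, choose one whose top vertex is farthest from $0$ in edges, and add that vertex to $B$.

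A later path starts no deeper than an earlier one and avoids its top vertex. So the chosen paths are disjoint, and $|B|\le200K$. Set
$$S(\nu)=\{(\hat w,\lfloor4\nu_{\hat w}(1)\rfloor):w\in B\}.$$

*Verification.* Let $a$ be the lowest checkpoint appearing in $S(\nu)\cap L_v$, or $a_v$ if this set is empty. Let $w$ be the lowest vertex of $B$ on the path from $a$ to $v$, or $a$ if there is none. By the choice of $a$, we have $\hat w=a$.

The path from $w$ to $v$, excluding $w$, has mass less than $1/200$. By Pinsker, $\mathrm{TV}(\nu_v,\nu_wM_{wv})\le0.05$.

Under $p_T$, $X_w$ is a fixed bijection of $X_a$ except with probability at most $r$. By (1), the exception has $\nu_T$-probability at most $(K+\log2)/(50K)\le0.04$. Hence $\mathrm{TV}(\nu_w,\nu_aM_{aw})\le0.04+r\le0.05$, and so $\mathrm{TV}(\nu_v,\nu_aM_{av})\le0.1$.

The same holds for $\nu'$ with the same $a$. Now either $\nu$ and $\nu'$ share a token at $a$, or $a=0$, or $M_{av}$ contracts by $e^{-2}$. In each case $\mathrm{TV}(\nu_aM_{av},\nu'_aM_{av})\le1/4$. The total distance is at most $0.45$. ∎

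**Lemma 6.** *There is a universal $C_0\ge1$ with the following property. Let $K\ge2$. For each $i=1,\dots,n$, let $\nu^i\in\mathbb L$ be deterministic on $X_i$, with $D(\nu^i)\le K/2$. Then there is a random configuration $Y^*$ such that, for all transitions $h$ and all $\beta\ge0$,*
$$\Pr(h\subset Y^*)\le e^{C_0K}\beta+40\sum_i(\nu^i(h)-\beta)^+.$$

*Proof.* For large $C_0$ the bound is trivial unless $\beta\le0.01$, so assume this.

Draw independent forests $T_1,T_2,\dots$. Let $j_i$ be the first $j$ with $\mathrm{KL}(\nu^i_{T_j}\|p_{T_j})\le K$. By (2) and Markov's inequality, $\mathbb Ej_i\le2$. Condition on the forests, and put $I_j=\{i:j_i=j\}$. We build a partial assignment $P_j$ for each round $j$, taking $P_j=\emptyset$ if $I_j$ is empty.

Use the tokens of Lemma 5 for $T_j$, and let $N=200K$. Draw independent uniform variables
$$\omega_o\in[0,\tfrac1{20N}]\text{ for each token }o,\qquad U_i\in[0,\tfrac1{20}]\text{ for }i\in I_j,\qquad z\in[0.9,1].$$
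Put $\xi_i=U_i+\sum_{o\in S(\nu^i)}\omega_o\in[0,0.1]$. For $\alpha\in\mathbb R^{I_j}$, define
$$\psi(\alpha)=\max_{i\in I_j}(\alpha_i+\xi_i),\qquad E(\alpha)=\{\psi(\alpha)>\max(z,\psi(1-\alpha))\}.$$
The event $E(\alpha)$ increases with $\alpha$. For a literal $k$, let $\alpha^k=(\nu^i(k))_{i\in I_j}$. Then $P_j=\{k:E(\alpha^k)\text{ holds}\}$ is a partial assignment.

*Changing all coordinates together.* Let $\alpha=\alpha^k$, where $k$ is a literal at $v$. We claim that
$$\Pr\big(\psi(\alpha)>0.9,\ \ 0\le\psi(\alpha)-\psi(1-\alpha)\le2\beta\big)\le80N|L_v|\beta.\tag{7}$$
On this event, the indices $i,i'$ attaining $\psi(\alpha)$ and $\psi(1-\alpha)$ have $\alpha_i>0.8$ and $\alpha_{i'}<0.22$. By Lemma 5, some $o\in L_v$ lies in exactly one of $S(\nu^i)$ and $S(\nu^{i'})$.

Give each index $l$ the score $\max(\alpha_l,1-\alpha_l)+\xi_l$. On the event in (7), the best score among indices holding $o$ is within $2\beta$ of the best score among the others. For fixed $o$, the difference of these two scores is $\omega_o$ plus a quantity independent of $\omega_o$. It lies in $[-2\beta,2\beta]$ with probability at most $80N\beta$. A union bound proves (7).

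Adding the probability that $z<\psi(\alpha)\le z+\beta$, we get
$$\Pr E(\alpha^k)-\Pr E(\alpha^k-\beta)\le(10+80N|L_v|)\beta\le e^{CK}\beta.$$
Taking $\beta=0$ in (7) also shows that $P_j$ almost surely touches each $i\in I_j$, since one literal $k$ at $i$ has $\psi(\alpha^k)\ge1$.

*Changing one coordinate.* If $\alpha_i\ge1/2$, then $1-\alpha_i+\xi_i<z$, so that term does not affect $E(\alpha)$. The event then depends on $(\alpha_i,U_i)$ only through a threshold on $U_i+\alpha_i$. If $\alpha_i\le1/2$, the same holds with $U_i-\alpha_i$. Hence $\Pr E(\alpha)$ is $20$-Lipschitz in each coordinate.

*Combining the two.* Let $h=(k,k')$ and $e_i=(\nu^i(h)-\beta)^+$. By (6), $\alpha^{\bar k'}_i\ge\alpha^k_i-\beta-e_i$. Monotonicity of $E$ gives
$$\Pr(k\in P_j,\ \bar k'\notin P_j)\le e^{CK}\beta+20\sum_{i\in I_j}e_i,$$
and likewise with $k,k'$ exchanged.

Let $Y^*$ be the merge of $P_1,P_2,\dots$, and let $v\ne0$ be a variable of $h$. If $h\subset Y^*$, then $h$ is exposed in some round $j\le j_v$. Summing over these rounds and averaging over the forests gives $4e^{CK}\beta+40\sum_ie_i$. ∎

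### 3.4 Large Gains

We now show that every binary model satisfies
$$\Delta\le Cn(g+1).\tag{8}$$
By (4), each variable $i$ has a literal $\ell_i$ with $D(\nu^{\ell_i})\le g+\log2$. Apply Lemma 6 to these solutions with $K=2(g+1)$. Take $\tau=1$ and $\Lambda=2C_0K$. By (5), and Lemma 4 with $\ell=\top$,
$$\mathbb ED(Y^*)\le n\Lambda+e^{C_0K}\cdot8n\Lambda e^{-\Lambda/2}+160\sum_iD(\nu^{\ell_i})\le9n\Lambda+80nK.$$
Since $H(Y^*)\ge0$, (3) gives (8).

### 3.5 Small Gains

When gains are small we must also preserve entropy. We will keep most of a tree sample, and use $Y^*$ only to fill gaps.

Given $T$ and $x$, call $v\ne0$ *typical* if $p_T(x_v\mid x_w)\ge\tau$ for every $w$ on the path from $0$ to $v$. The case $w=0$ says that $\mu_v(x_v)\ge\tau$.

**Lemma 7.** *Under $p_T$, each vertex is atypical with probability at most $2\tau$. If $u$ and $v$ are typical in $x$, then*
$$p_T(x_u,x_v)\ge\tau\min(\mu_u(x_u),\mu_v(x_v)).$$

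*Proof.* Fix a label $b$. Reveal variables along the path from $0$ to $v$, stopping at the first $w$ with $p_T(X_v=b\mid X_w)<\tau$. By the Markov property, the probability that we stop and $X_v=b$ is at most $\tau$. Summing over $b$ proves the first claim.

For the second, let $w$ be the lowest common ancestor of $u$ and $v$. Put $f(b)=p_T(x_u\mid X_w=b)$ and $f'(b)=p_T(x_v\mid X_w=b)$. Then $p_T(x_u,x_v)=\mathbb E[f(X_w)f'(X_w)]$.

If either function is everywhere at least $\tau$, the claim follows. Otherwise both are at least $\tau$ at $x_w$ and below $\tau$ at the other label. They are then positively correlated, so $p_T(x_u,x_v)\ge\mu_u(x_u)\mu_v(x_v)\ge\tau\mu_v(x_v)$. ∎

*Proof of Theorem 1.* We first show that
$$\Delta\le Cn\sqrt g\,\log(1/g)\qquad\text{if }0<g\le1/4.\tag{9}$$
Take $\tau=\sqrt g$ and $\Lambda=8\log(1/\tau)$. If $\mu(\ell)\ge\tau$, then (4) gives $1-e^{-\gamma_\ell}\le g/\mu(\ell)\le1/2$, so
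$$\gamma_\ell\le2g/\mu(\ell).\tag{10}$$

*Choosing literals to keep.* Draw $T$, then $X\sim p_T$. Keep the literal $\ell=(v,X_v)$ if $v$ is typical and $\mathrm{KL}(\nu_T^\ell\|p_T(\cdot\mid\ell))\le\tau/8$. Each $X_v$ has law $\mu_v$ whatever $T$ is. So Lemma 7, Markov's inequality and (10) give
$$\Pr\big((v,X_v)\text{ is not kept}\big)\le2\tau+32g/\tau=34\tau.$$

Suppose $\ell,\ell'$ are kept and $\mu(\ell)\le2\mu(\ell')$. Lemma 7 gives $p_T(\ell'\mid\ell)\ge\tau/2$. By the last bound in (1),
$$\nu^\ell(\ell')\ge\big(\sqrt{\tau/2}-\sqrt{\tau/8}\big)^2=\tau/8.\tag{11}$$

*Repairing the sample.* Let $m=\lceil\log_2(1/\tau)\rceil\le1/\tau$. For $j=1,\dots,m$, let $G_j$ be the set of kept literals with $2^{j-1}\tau\le\mu(\ell)<2^j\tau$. Draw $z$ uniformly from $(1-\tau/8,1)$, and set
$$\psi_j(k)=\max_{\ell\in G_j}\nu^\ell(k),\qquad P_j=\{k:\psi_j(k)>z\ge\psi_j(\bar k)\},$$
where an empty maximum is zero.

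For each $i$, choose a literal $\ell_i$ at $i$ with $\mu(\ell_i)\ge1/2$. By (10), $\gamma_{\ell_i}\le4g$ and $D(\nu^{\ell_i})\le2$. Independently draw $Y^*$ from Lemma 6 for these solutions, with $K=4$. Let $Y$ be the merge of $P_1,\dots,P_m,Y^*$.

If $\ell'\in G_j$, then $\psi_j(\ell')=1$, while (11) gives $\psi_{j'}(\bar\ell')<z$ for all $j'\le j$. So $Y$ contains every kept literal, and
$$\Pr(Y_v\ne X_v)\le34\tau.\tag{12}$$

*Heavy cost.* If $P_j$ exposes $h=(k,k')$, then $\psi_j(\bar k')\le z<\psi_j(k)$ or $\psi_j(\bar k)\le z<\psi_j(k')$. By (6), each interval has length at most $\max_{\ell\in G_j}\nu^\ell(h)$. Given $T$ and $X$, the probability of exposure is therefore at most
$$\frac{16}\tau\Big(\beta_h+\sum_{\ell\in G_j}(\nu^\ell(h)-\beta_h)^+\Big).$$
The full assignment $Y^*$ exposes $h$ only if it contains $h$. A literal $\ell$ is kept with probability at most $\mu(\ell)$, and only if $\mu(\ell)\ge\tau$. So (5) and Lemmas 4 and 6 give
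$$\mathbb ED_{\rm heavy}(Y)\le\Big(\frac{16m}\tau+e^{4C_0}\Big)\frac{8n\Lambda e^{-\Lambda/2}}\tau+\frac{64}\tau\sum_{\ell:\,\mu(\ell)\ge\tau}\mu(\ell)\gamma_\ell+160\sum_i\gamma_{\ell_i}.$$
By (10), each of the two sums is at most $4ng$. Since $e^{-\Lambda/2}=\tau^4$, the total is at most $Cn\Lambda\tau$.

*Light cost.* On each arc, the light weight lies in $[0,\Lambda]$. Using (12), and then Lemma 3 with $X\sim\bar p$,
$$\mathbb ED_{\rm light}(Y)\le\mathbb ED_{\rm light}(X)+68n\Lambda\tau\le\tilde H(\mu)+n\Lambda\sqrt{2g}+68n\Lambda\tau.$$

*Entropy.* We have $H(X)\ge H(X\mid T)=\tilde H(\mu)$. By (12),
$$H(Y)\ge H(X)-\sum_vH(\mathbb 1[X_v\ne Y_v])\ge\tilde H(\mu)-Cn\tau\log(1/\tau).$$
Substituting these three estimates into (3) proves (9).

It remains to deduce $g\ge c\,\epsilon\,\eta(\epsilon)$. If $g=0$, then $\epsilon=0$ by Theorem 2(a). If $g\ge1/4$, then (8) gives $g\ge c\epsilon$.

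Otherwise we may assume $\epsilon>0$, and (9) gives $\epsilon\le Cg^{1/4}$. So $\epsilon$ is bounded and $\log(1/g)\le4\log(C/\epsilon)$. Substituting back into (9) gives $g\ge c\epsilon^2/\log^2(C/\epsilon)$, which implies the claim. ∎

## 4 RATES FOR THE NAIVE MEAN FIELD APPROXIMATION MF

Let $\tilde A_M$ be the maximum of $\mathbb E_q[\theta\cdot\phi]+H(q)$ over product distributions $q$. Define $\tilde A_M^{(i)}$ by clamping and summing as in §2.1, and put $g_i^M=\tilde A_M^{(i)}-\tilde A_M$.

**Theorem 8.** *Allow any number of labels. Then $g_i^M>0$ whenever $i$ lies on an edge with $J_e>0$. In particular, an inexact MF bound is strictly improved by some clamp. If all degrees are at most $d$ and all $J_e\le J$, then*
$$\sum_ig_i^M\ge c(d,J)(A-\tilde A_M),\qquad c(d,J)>0.$$

*Proof.* Let $q$ be optimal; it is strictly positive. Let $\bar\theta_e$ be $\theta_e$ centered under $q$ in each argument, so $|\bar\theta_e|\le J_e$. The mean field equations give
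$$\theta\cdot\phi(x)=\tilde A_M+\log q(x)+\sum_e\bar\theta_e(x_e).$$
Put $f_e(s)=\log\mathbb E_qe^{s\bar\theta_e}$.

For $e=(i,j)$, clamp $X_i=a$ and reoptimize only $q_j$. Every other edge still has an endpoint distributed according to $q$, so it contributes zero. The value attained is $\tilde A_M+\log q_i(a)+\log\mathbb E_{q_j}e^{\bar\theta_e(a,\cdot)}$. Exponentiating and summing over $a$ gives $g_i^M\ge f_e(1)$, which is positive if $J_e>0$. If all $J_e=0$, then MF is exact.

For the rate, partition the edges into $2d$ matchings. Hölder's inequality gives
$$A-\tilde A_M=\log\mathbb E_qe^{\sum_e\bar\theta_e}\le\frac1{2d}\sum_ef_e(2d).$$
Now $f_e(0)=f_e'(0)=0$. For $s\ge0$, the tilted variance $f_e''(s)$ is within a factor $e^{2sJ}$ of $f_e''(0)$. Hence $f_e(2d)\le C(d,J)f_e(1)$. Finally, $\sum_ef_e(1)\le d\sum_ig_i^M$. ∎

## 5 SELECTING A SEQUENCE OF VARIABLES TO CLAMP

Weller and Domke (2016) tested a greedy rule that tries each variable and clamps the best. Suppose this choice is made separately in each branch, to depth $k\le n$. Let $\Delta_k$ be the error of the resulting TRW bound.

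**Corollary 9.** *For every binary pairwise model and every $\epsilon_0>0$,*
$$\Delta_k\le\epsilon_0n+\Big(1-\frac k{n+1}\Big)^{c\,\eta(\epsilon_0)}\Delta.$$

*Proof.* Let $\lambda=c\,\eta(\epsilon_0)$ and $\alpha=\prod_{j=n-k+1}^n(1-\lambda/j)$. We show by induction on $k$ that $\Delta_k\le\alpha\Delta+(1-\alpha)\epsilon_0n$. The case $k=0$ is trivial.

Since $\eta$ is nondecreasing, Theorem 1 gives $\Delta_1\le(1-\lambda/n)\Delta+\lambda\epsilon_0$. Each branch $X_i=a$ is a TRW problem on $n-1$ variables, with forests $T-i$. If its error is $\Delta(a)$, then $e^{\Delta_1}=\sum_ap(X_i=a)e^{\Delta(a)}$. The same formula relates $\Delta_k$ to the errors of the branches at depth $k-1$.

Let $\alpha'$ be the product $\alpha$ without its factor $j=n$. Induction and Jensen's inequality give
$$\Delta_k\le\log\sum_ap(X_i=a)e^{\alpha'\Delta(a)}+(1-\alpha')\epsilon_0n\le\alpha'\Delta_1+(1-\alpha')\epsilon_0n.$$
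Substituting the bound on $\Delta_1$ completes the induction. Finally, $\alpha\le(1-k/(n+1))^\lambda$. ∎

## 6 EXAMPLES

**The order $1/n$ is optimal.** Take $n/3$ disjoint identical binary triangles, with a penalty $W$ for agreement on each edge and $\rho_e=2/3$. A clamp affects only one triangle, so $g\le3\Delta/n$. As $W$ varies, $\epsilon$ takes every positive value.

**Theorem 1 fails with three labels.** On $K_4$, let $\theta_e(a,b)=-W\,\mathbb 1[a=b]$, with any tree weights. There is no proper 3-coloring, so $A\le4\log3-W$. After any clamp, the other variables can be uniform on the two remaining labels, with every edge pseudomarginal supported on unequal labels. Hence $0\le\tilde A^{(i)}\le\tilde A\le4\log3$. As $W\to\infty$, the gains stay bounded while $\epsilon\to\infty$.

**Theorem 1 fails for MF, even on attractive binary trees.** Take a hub $x$ and $m$ pairs $(y_j,y_j')$. Give $x=0$ the weight $2^{m/2}$, and impose a penalty $W$ for each of $y_j\ne y_j'$ and $y_j>x$. As $W\to\infty$, $e^A\to2^{m/2}+2^m$.

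By compactness, each MF optimum tends to the optimum over product distributions that incur no penalty. In these distributions every pair is deterministic. Thus $e^{\tilde A_M}\to2^{m/2}+1$, and each $e^{\tilde A_M^{(i)}}$ has limit at most $2^{m/2}+2$. The error tends to $(m/2)\log2$, while every gain is below $2^{-m/2}$ for large $W$.

## 7 CONCLUSION

We have strengthened the monotonicity of TRW and MF under clamping to strict, quantitative improvement. For TRW on binary models, the rate depends only on the error per variable. Three points follow for practice:

- For binary TRW, greedy clamping cannot stall while the error per variable is large.
- By (8) and (9), the $2n$ singly clamped problems certify an upper bound on the TRW error. Our constants are large and have not been optimized.
- With three or more labels, or with MF, the gains can be a vanishing fraction of the error per variable.

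The rate in Theorem 1 is optimal up to a constant when $\epsilon$ is bounded away from zero. We have not shown that it is optimal as $\epsilon\to0$. Theorem 2(b) removes the factor $\eta(\epsilon)$ when degrees are bounded and pseudomarginals are bounded below. Whether it can be removed for all binary models remains open.
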